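\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{Informing Rivals to Guarantee Consumer Surplus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a differentiated oligopoly with unit demand and no pricing below cost, \citet{li} finds a public segmentation under which \emph{some} equilibrium is efficient and holds each firm to its minimax profit. I construct private signals under which \emph{every} equilibrium, pure or mixed, does so. This needs a contestability condition. It holds if each consumer's second-best option is a single rival firm, or if gains from trade have an everywhere positive density given each firm's data. Without the condition, a perturbation of the signals makes every correlated equilibrium efficient, with profits arbitrarily close to minimax. Firms may have private costs and data, which the designer observes, and expected gains from trade need only be finite. Public signals cannot deliver either guarantee, even in a duopoly with three consumer types.
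\end{abstract}

\section{Introduction}

\citet{li} carries the consumer-optimal segmentation of \citet*{bbm} (henceforth BBM) from monopoly to oligopoly. A designer publicly names each consumer's favorite firm and divides that firm's customers into BBM's extremal segments. There is then an equilibrium in which the other firms price at cost and the favorite serves everyone. Trade is efficient and each firm earns its minimax profit, so no information structure can do better for consumers.

A designer who controls information, however, does not thereby choose the equilibrium. This paper asks whether the same surplus can be secured whichever equilibrium the firms play. The choice of equilibrium can matter a great deal: in the duopoly of Section~\ref{ex1}, every consumer-optimal public segmentation also has an equilibrium that leaves consumers with nothing.

There are two obstacles. First, a firm held to its minimax profit loses nothing by ignoring its signal and charging its best uniform price. This indifference comes with optimality, so the designer cannot remove it without giving up surplus. Second, high prices support one another. Even if the designer pays a little to make the favorite's incentives strict, a distant equilibrium with high prices can survive.

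My main result, Proposition~\ref{main}, overcomes both. Under a contestability condition (Assumption~\ref{contest}), I construct an information structure all of whose equilibria are efficient and give each firm exactly its minimax profit. With known costs, the condition covers every duopoly in which both products are worth more than they cost. It also covers logit and probit markets with any number of firms, although these have captive consumers. Without the condition, a perturbed structure makes all correlated equilibria efficient and brings profits arbitrarily close to minimax. Both statements allow firms to have private costs and private data about consumers, provided that the designer observes them.

The design keeps the favorite partly uninformed and tells its rivals everything. At the highest price that the favorite ever charges, an informed rival takes every consumer it can profitably serve. This caps the favorite's profit at the minimax level. If that highest price leaves room for a rival, though, the rival earns a positive profit and so prices above cost. The favorite can then earn more than its minimax profit by choosing a suitable lower price, which is a contradiction. Thus the favorite is still indifferent in equilibrium, but there is no equilibrium in which it acts on that indifference. To make sure that a suitable lower price exists, the favorite receives one further signal, which is worthless as long as rivals price at cost.

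Two further results mark the limits of this conclusion. Proposition~\ref{public} exhibits a market in which public segmentations cannot even approach the guarantee. Proposition~\ref{fail} shows that the exact guarantee needs some contestability, whatever the information structure. I do not claim that Assumption~\ref{contest} itself is necessary.

Section 2 presents the two ingredients of the design by example, Section 3 contains the model and the proofs, and Section 4 closes with the remaining questions.

\paragraph{Related Literature:} The closest papers are \citet{li}, \citet*{egkl}, and \citet*{bbm25}. The second studies both consumer-optimal and producer-optimal information. The third shows that maximal consumer surplus remains compatible with efficiency when firms privately know their costs, and my treatment of private data follows their treatment of costs. The upper bound on consumer surplus, and the idea of attaining it by applying BBM to the favorite's advantage, come from this line of work. To my knowledge, its attainment results let the designer select the equilibrium. My contribution is to dispense with that selection, and to show that public and private signals then cease to be equally good for consumers.

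Information design under adversarial selection is studied by \citet*{mpt} and, for binary-action supermodular games, by \citet*{mot}. The force that I use is closer to the finding of \citet*{emw} that an uninformed bidder earns nothing against an informed one. Lemmas~\ref{undercut} and~\ref{nofav} adapt the undercutting argument by which \citet{js} and \citet*{xzz} rule out positive profits in homogeneous-good Bertrand competition with correlated play and with arbitrary segmentations, respectively. The favorite's extra signal is privacy-preserving in the sense of \citet{sy}, with the favorite's advantage as the protected variable.

\section{Two Examples}

Both examples have two firms with zero costs. A consumer's \emph{advantage} is $v_1-v_2$, her willingness to pay for product 1 when product 2 is free. The uniqueness arguments here are informal, and Section 3 proves them.

\subsection{Informing the Rival}\label{ex1}

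Consider the market in Table~\ref{tab}. If firm 2 charges $0$, firm 1 earns $19$ at each of the prices $19$, $20$ and $380$. The segmentation of \citet{li} leaves this market whole and selects the prices $(19,0)$. Everyone buys from firm 1. Total surplus is $49.35$, of which consumers keep $30.35$.

\begin{table}[h]
\centering
\begin{tabular}{cccc}
Type & $(v_1,v_2)$ & Advantage & Mass\\
\hline
$A$ & $(169,150)$ & $19$ & $1/20$\\
$B$ & $(21,1)$ & $20$ & $18/20$\\
$C$ & $(440,60)$ & $380$ & $1/20$\\
\hline
\end{tabular}
\caption{A Market with a Low-Price and a High-Price Equilibrium}
\label{tab}
\end{table}

The prices $(440,150)$ also form an equilibrium, in which $C$ buys from firm 1 and $A$ from firm 2. Firm 1 earns $22$, whereas cutting its price to $169$ or $21$ would yield at most $16.9$ or $21$. Firm 2 earns $7.5$, whereas cutting to $60$ or $1$ would yield at most $6$ or $1$. Consumer surplus is zero. Firm 2 does not fight for $C$ because it would have to offer the same discount to $A$.

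Now tell firm 2, and only firm 2, the consumer's type. Suppose that the highest price in firm 1's possibly mixed strategy exceeds $19$. At that price, firm 1 loses every type with a smaller advantage, so its equilibrium profit is at most $19$. Firm 2 makes a positive profit on $A$, so it always charges her at least some $\delta>0$. But then firm 1 could sell to everyone at a price slightly above $19$. Hence firm 1 charges $19$ in every equilibrium.

\subsection{Informing the Favorite about the Rival}

Informing the rival is not always enough. Let a third of consumers have values $(6,0)$. Let the rest have values $(2+\eta,\eta)$, with $\eta$ uniform on $(0,1)$. Against a free product 2, firm 1 earns $2$ at either of the prices $2$ and $6$. Even if firm 2 knows the type, there is an equilibrium in which firm 1 charges $6$, firm 2 charges $v_2$, and consumers get nothing. Firm 1 cannot exploit its rival's markup because it does not know how large the markup is: for $x\in[0,1]$, the price $2+x$ yields $(2+x)(1-2x/3)\le2$.

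The remedy is to show firm 1 a number $\xi$. It equals $\eta$ for the low types and is uniform noise on $(0,1)$ for the high type. Since $\xi$ is independent of the advantage, it is useless against a rival who prices at cost. Yet given $\xi$ there is only one low type, and the argument of Section~\ref{ex1} applies again.

\section{Model and Results}

There are $N\ge2$ firms and a consumer with unit demand. A state $\omega$, drawn from a prior on a standard Borel space, determines her value $v_i$ for each product, each firm's cost $c_i$, and each firm's data $d_i$. The data $d_i$ include $c_i$. These variables may be correlated in any way. Let $u_i=v_i-c_i$ be the gains from trade with firm $i$, and treat not buying as option $0$, with $u_0=0$. Define
\[
U=\max_{0\le j\le N}u_j,\qquad g_j=U-u_j,\qquad w_i=u_i-\max_{j\ne i}u_j,
\]
where maxima and minima over options always include option $0$. I assume throughout that $\E U<\infty$. Call $w_i$ the \emph{advantage} of firm $i$, and call firm $i$ the \emph{favorite} if $w_i>0$. There is at most one favorite, and it has $g_i=0$ and $w_i=\min_{j\ne i}g_j\le U$.

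An \emph{information structure} is a joint law of $\omega$ and signals $s_1,\dots,s_N$ in standard Borel spaces, such that $\omega$ follows the prior and $s_i$ reveals $d_i$. After seeing their signals, firms simultaneously choose markups $m_i\ge0$, so that firm $i$ charges $c_i+m_i$. Set $m_0=0$. The consumer knows the state and takes an option that maximizes $u_j-m_j$. The model of \citet{li} is the case of constant data and bounded values.\footnote{Li also caps prices at the bound on values. This is immaterial. Higher prices sell nothing, so every equilibrium of the capped game is one of the uncapped game, and the equilibria constructed below respect the cap.}

To describe randomization, let $z=(z_0,\dots,z_N)$ be a standard Borel random vector independent of the state and signals. Firm $i$'s markup is a measurable function of $(s_i,z_i)$. The consumer may break ties by any measurable rule, depending on the state, signals, markups and $z$. If no firm can raise its expected profit, the result is a \emph{correlated equilibrium}. If in addition the components of $z$ are independent, it is an \emph{equilibrium}. Equilibria therefore include all mixed equilibria under all tie-breaking rules. An outcome is \emph{efficient} if the chosen option almost surely has $u_j=U$.

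Firm $i$ sells if its markup is below
\[
r_i=u_i-\max_{j\ne i}(u_j-m_j)=\min_{j\neq i}(g_j+m_j)-g_i\ \ge\ w_i,
\]
and does not sell if its markup is above $r_i$. In any correlated equilibrium, almost surely,
\begin{equation}\label{br}
\E[\text{profit of firm }i\mid s_i,z_i]\ \ge\ \sup_{m>0}\ m\,\PP(r_i\ge m\mid s_i,z_i).
\end{equation}
Indeed, for each rational $m'>0$ the left side is almost surely at least $m'\,\PP(r_i>m'\mid s_i,z_i)$, and one can let $m'\uparrow m$.

Let $\mu_{i,d}$ be the law of $w_i$ given $d_i=d$, restricted to $(0,\infty)$ and not renormalized. It has a finite first moment for almost every $d$. Put
\[
\pi_i(d)=\max_{p>0}\ p\,\mu_{i,d}([p,\infty)),\qquad \pi_i^*=\E\,\pi_i(d_i).
\]
The maximand is upper semicontinuous and vanishes at $0$ and $\infty$. So if $\mu_{i,d}\ne0$, it has a smallest maximizer $p_i^*(d)$. The number $\pi_i^*$ is firm $i$'s \emph{minimax profit}. Since $r_i\ge w_i$, the firm can come arbitrarily close to it using its data alone. It can do no better when it learns nothing more and its rivals price at cost. As in \citet{li} and \citet{bbm25}, consumer surplus in any correlated equilibrium of any information structure is therefore at most
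\[
CS^*=\E U-\sum_{i=1}^N\pi_i^*,
\]
with equality exactly when the outcome is efficient and each firm earns $\pi_i^*$.

A consumer with favorite $i$ is \emph{contested} if $\max_{j\ne i}u_j$ is attained by only one option and that option is a firm. Otherwise she is \emph{uncontested}: either she is captive, or two rivals tie for second place. Write $\mu_{i,d}=\gamma_{i,d}+\kappa_{i,d}$, where $\gamma_{i,d}$ counts contested consumers and $\kappa_{i,d}$ counts uncontested ones. Let $\lambda$ denote Lebesgue measure.

\begin{assumption}\label{contest}
For each firm $i$ and almost every $d$ with $\mu_{i,d}\ne0$, there is $b>p_i^*(d)$ such that, on $(0,b)$, the measure $\kappa_{i,d}$ is absolutely continuous with respect to both $\lambda$ and $\gamma_{i,d}$.
\end{assumption}

The assumption holds if there are no uncontested consumers, whatever the distribution of values. It also holds if, for each $i$ and given almost every $d_i$, the vector $u$ has a density that is positive on a box $\prod_j(\underline u_j,\bar u_j)$ and zero outside it, where $-\infty\le\underline u_j<0<\bar u_j\le\infty$.\footnote{In this case $w_i$ has a conditional density, so $\kappa_{i,d}\ll\lambda$, and $\kappa_{i,d}$ is carried by $(0,\bar u_i)$. Suppose that $G\subset(0,\bar u_i)$ has $\lambda(G)>0$, and choose $\eta>0$ with $\lambda(G\cap(0,\bar u_i-\eta))>0$. The points of the box at which $w_i\in G$ and a unique best rival has $u_j\in(0,\eta)$ form a set of positive volume. So $\gamma_{i,d}(G)>0$, and hence $\kappa_{i,d}\ll\gamma_{i,d}$.}

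\begin{proposition}\label{main}
There are information structures $\psi_\varepsilon$, $0\le\varepsilon<1$, each of which has a pure-strategy equilibrium, with the following properties.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{contest}, every equilibrium of $\psi_0$ is efficient and gives each firm its minimax profit. Consumer surplus is thus $CS^*$ in every equilibrium.
\item[(ii)] Let $\varepsilon>0$. With or without Assumption~\ref{contest}, every correlated equilibrium of $\psi_\varepsilon$ is efficient and gives firm $i$ at most $\pi_i^*+\varepsilon\,\E\max\{w_i,0\}$. Consumer surplus is thus at least $CS^*-\varepsilon\,\E U$ in every correlated equilibrium.
\end{enumerate}
\end{proposition}

\begin{proof}
There are four steps. The first two construct the signals and an equilibrium, the third proves (ii), and the fourth proves (i).

\paragraph{Step One: The Signals.}
For a nonempty compact set $S_t\subset(0,\infty)$, write $a_t=\min S_t$. Let $\nu_t$ be the image of the measure $x^{-2}dx$ on $[a_t,\infty)$ under the map $x\mapsto\max(S_t\cap(0,x])$. Let $\lceil p\rceil_t$ be the least element of $S_t\cup\{\infty\}$ that is at least $p$. Then $\nu_t([p,\infty))=1/\lceil p\rceil_t$. Hence $y_t=a_t\nu_t$ is a probability measure on $S_t$, and
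\begin{equation}\label{er}
p\,y_t([p,\infty))\le a_t\quad\text{for all }p>0,\qquad\text{with equality for }p\in S_t.
\end{equation}
These are BBM's extremal markets. The first lemma is a version of their greedy decomposition. I give a proof because Step Four needs the supports to be nested for an arbitrary distribution.\footnote{The sets in the proof are those of F.~Riesz's rising sun lemma. The largest gap between demand and an equal-revenue curve is also used by \citet{li26}, in a problem of excluding consumers.}

\begin{lemma}\label{decomp}
Let $\mu$ be a nonzero finite measure on $(0,\infty)$ with finite first moment. Let $p^*$ maximize $p\,\mu([p,\infty))$, with maximum $\pi$. There are compact sets $S_t\subset(0,\infty)$, $0<t<\pi$, that contain $p^*$, shrink as $t$ increases, and satisfy $\mu=\int_0^\pi\nu_t\,dt$. The measure $\nu_t$ depends measurably on $(\mu,t)$.
\end{lemma}

\begin{proof}
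Put $D(p)=\mu([p,\infty))$ and $\varphi_t(p)=D(p)-t/p$, with $\varphi_t(\infty)=0$. The function $\varphi_t$ is left continuous and upper semicontinuous on $(0,\infty]$. Define
\[
S_t=\{p\in(0,\infty):\ \varphi_t(p)\ge\varphi_t(p')\text{ for all }p'\in[p,\infty]\}.
\]
Upper semicontinuity makes $S_t$ closed in $(0,\infty)$. Its points satisfy $pD(p)\ge t$, so it is compact. The defining inequality reads $D(p)-D(p')\ge t(1/p-1/p')$, so $S_t$ shrinks as $t$ increases. For $p'\ge p^*$ we have $\varphi_t(p')\le(\pi-t)/p'\le\varphi_t(p^*)$, so $p^*\in S_t$.

Fix $p>0$, and let $M(t)=\max_{p'\in[p,\infty]}\varphi_t(p')$ for $t\in[0,\pi]$. For $0<t<\pi$, every maximizer lies in $S_t\cup\{\infty\}$ and is therefore at least $\lceil p\rceil_t$. By the definition of $S_t$, the point $\lceil p\rceil_t$ is itself a maximizer. Now $M$ is a maximum of affine functions with slopes in $[-1/p,0]$. It is thus convex and Lipschitz, and $M'(t)=-1/\lceil p\rceil_t$ wherever the derivative exists. Since $M(0)=D(p)$ and $M(\pi)=0$,
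\[
D(p)=\int_0^\pi\frac{dt}{\lceil p\rceil_t}=\int_0^\pi\nu_t([p,\infty))\,dt .
\]
As $p$ is arbitrary, this proves the decomposition.

Finally, for $x\ge p$ we have $\lceil p\rceil_t\le x$ if and only if $\varphi_t$ has the same supremum on $[p,x]$ as on $[p,\infty]$. By left continuity, both suprema can be taken over fixed countable sets. This gives measurability.
\end{proof}

Many states can share one advantage, so I pass from advantages back to states by conditioning. Any probability kernel into a standard Borel space can be represented as a measurable function of its argument and a uniform random variable \citep[Lemma 3.22]{kal}. Choose such a function $f_i$, so that for $\xi$ uniform on $[0,1]$, the state $f_i(d,w,\xi)$ has the law of $\omega$ given $(d_i,w_i)=(d,w)$.

To generate $\psi_\varepsilon$, first draw from the prior whether there is a favorite and, if so, its identity $i$ and its data $d$. If there is none, draw $\omega$ conditionally on that event, set $s=\varnothing$, and show $(s,\omega)$ to all firms. Otherwise apply Lemma~\ref{decomp} to $\mu_{i,d}$ and $p_i^*(d)$, and continue as follows.
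\begin{enumerate}
\item Draw $t\in(0,\pi_i(d))$ with density proportional to $1/a_t$, and then draw $w$ from $y_t$.
\item Draw independent uniform variables $\xi$ and $\xi'$. Set $\omega=f_i(d,w,\xi)$ if $w$ is an atom of $y_t$, and $\omega=f_i(d,w,\xi')$ otherwise.
\item With probability $\rho(w)=\varepsilon w/(1+w)$, set $e=w$. Otherwise set $e=\varnothing$.
\item Show the \emph{segment} $s=(i,d,t,\xi,e)$ to firm $i$. Show $(s,\omega)$ to every other firm.
\end{enumerate}
By Lemma~\ref{decomp}, the law of $w$ given $(i,d)$ is $\mu_{i,d}$, normalized. Given $(i,d,t,w)$, the state has the correct conditional law whichever uniform variable is used. So $\omega$ follows the prior, and almost surely $d_i=d$ and $w_i=w$.

Let $y_s$ be the law of $w$ in segment $s$. If $e=w$, it is a point mass, and I set $a_s=w$. If $e=\varnothing$, it is proportional to $(1-\rho)\,y_t$, because $\xi$ is independent of $(w,e)$ given $(i,d,t)$. In that case I set $a_s=a_t$. In both cases $w\ge a_s>0$.

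\begin{lemma}\label{segment}
In each segment, $m\,y_s([m,\infty))\le a_s$ for all $m>0$. If $\varepsilon>0$, the inequality is strict for $m>a_s$. If favorites always sell at the markup $a_s$ and firms earn nothing else, firm $i$'s profit lies between $\pi_i^*$ and $\pi_i^*+\varepsilon\,\E\max\{w_i,0\}$.
\end{lemma}

\begin{proof}
The first two claims are immediate if $m\le a_s$ or $y_s$ is a point mass, and they follow from \eqref{er} if $\varepsilon=0$. So let $\varepsilon>0$, $e=\varnothing$ and $m>a_t$. Then $y_t([m,\infty))\le a_t/m<1$. The weight $1-\rho$ is positive and strictly decreasing. Hence $y_s([m,\infty))$ is either zero or strictly less than $y_t([m,\infty))$, which gives the strict inequality.

Given $d_i=d$, the event that $i$ is the favorite with label in $dt$ has probability $dt/a_t$. Selling at $a_t$ therefore yields $\int_0^{\pi_i(d)}dt=\pi_i(d)$. Disclosure of $w$ adds $\rho(w)(w-a_t)\in[0,\varepsilon w]$ in expectation, given $t$ and $w$.
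\end{proof}

\paragraph{Step Two: An Equilibrium Exists.}
The strategies of \citet{li} survive the additional information.

\begin{lemma}
The following is an equilibrium of $\psi_\varepsilon$. The favorite, if there is one, sets the markup $a_s$. All other markups are zero. The consumer breaks ties toward an option with the largest $u_j$.
\end{lemma}

\begin{proof}
Since $w\ge a_s$, the favorite always sells. A markup $m$ would earn at most $m\,y_s([m,\infty))\le a_s$. A rival $j$ with a positive markup has $g_j+m_j>w\ge a_s$ and sells nothing. If there is no favorite, each firm has $r_j=w_j\le0$, and again a positive markup sells nothing.
\end{proof}

\paragraph{Step Three: Informed Rivals Cap the Favorite's Profit.}
Fix any correlated equilibrium of $\psi_\varepsilon$, with $\varepsilon\ge0$. Let
\[
X=\min_{0\le j\le N}(g_j+m_j)\in[0,U].
\]
The consumer's payoff is $U-X$, and the option $j$ that she chooses has $g_j+m_j=X$. Conditioning on $s$ or on $(s,\omega)$ leaves the law of $z$ unchanged. The statements below hold for almost every value of the conditioning variables.

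\begin{lemma}\label{undercut}
Condition on $(s,\omega)$, and let $j$ be a firm that observes it. If $g_j<\ell<K$ and $X\le K$ almost surely, then
\[
\PP(X\ge\ell,\ j\text{ sells})\ \ge\ \frac{\ell-g_j}{K-g_j}\,\PP(X\ge\ell).
\]
\end{lemma}

\begin{proof}
The event $F=\{g_j+m_j\ge\ell\}$ is determined by $z_j$ and contains $\{X\ge\ell\}$. On the latter event, $r_j\ge\ell-g_j$. Integrating \eqref{br} over $F$ shows that firm $j$'s expected profit on $F$ is at least $(\ell-g_j)\PP(X\ge\ell)$. On the other hand, if $j$ sells on $F$, then $X\ge\ell$ and its markup is $X-g_j\le K-g_j$. So the same profit is at most $(K-g_j)\PP(X\ge\ell,\ j\text{ sells})$.
\end{proof}

\begin{lemma}\label{nofav}
When there is no favorite, the outcome is efficient and profits are zero.
\end{lemma}

\begin{proof}
It suffices to show that $X=0$ given $\omega$. This is clear if $U=0$. Otherwise two firms have $g_j=0$. Let $K$ be the essential supremum of $X$ given $\omega$. If $K>0$, take $\ell\in(K/2,K)$. The event $\{X\ge\ell\}$ has positive probability. By Lemma~\ref{undercut}, each of the two firms sells on more than half of it, which is impossible.
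\end{proof}

Now fix a segment $s$ with favorite $i$, and let $\bar m$ be the essential supremum of $m_i$ given $s$. By \eqref{br}, the favorite's conditional profit is at least $a_s$ for almost every $z_i$. A markup $m$ earns at most $m\,\PP(U\ge m\mid s)$, which tends to zero as $m\to\infty$ because $\E[U\mid s]<\infty$. Therefore $a_s\le\bar m<\infty$.

\begin{lemma}\label{top}
If the favorite's expected profit given $(s,z_i)$ is at least $V$ for almost every $z_i$, then $V\le\bar m\,y_s([\bar m,\infty))$.
\end{lemma}

\begin{proof}
Take $\ell\in(0,\bar m)$ and let $F=\{m_i\ge\ell\}$. Given $s$, this event has positive probability and is independent of $\omega$. Consider a state with $w<\ell$. If $g_0=w$, the favorite never sells on $F$. Otherwise $g_j=w$ for some rival firm $j$. We have $X\le m_i\le\bar m$, so $\{X\ge\ell\}\subset F$. Moreover, if the favorite sells on $F$, then $X\ge\ell$ and $j$ does not sell. Using Lemma~\ref{undercut} with $K=\bar m$, we obtain in either case
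\[
\PP(F,\ i\text{ sells}\mid s,\omega)\le\frac{\bar m-\ell}{\bar m-w}\,\PP(F\mid s).
\]
Averaging the favorite's profit over $F$ now gives
\[
V\le\bar m\left(y_s([\ell,\infty))+\int_{(0,\ell)}\frac{\bar m-\ell}{\bar m-w}\,y_s(dw)\right).
\]
Let $\ell\uparrow\bar m$. The first term in parentheses tends to $y_s([\bar m,\infty))$. The integrand is at most one and tends to zero for each $w<\bar m$, so the integral vanishes.
\end{proof}

Both parts of the proposition follow once we know that
\begin{equation}\label{goal}
\bar m=a_s\quad\text{in almost every segment.}
\end{equation}
The reason is that a favorite whose markup is at most $a_s$ and whose profit is at least $a_s$ must sell with probability one at the markup $a_s$. Lemmas~\ref{segment} and~\ref{nofav} then give efficiency and the stated profits. The bound on consumer surplus follows from $\sum_i\max\{w_i,0\}\le U$.

Suppose that $\varepsilon>0$. Lemma~\ref{top} with $V=a_s$ gives $\bar m\,y_s([\bar m,\infty))\ge a_s$. By the strict inequality in Lemma~\ref{segment}, $\bar m$ cannot exceed $a_s$. This proves \eqref{goal}, and hence (ii).

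\paragraph{Step Four: The Indifference Creates No Other Equilibrium Outcome.}
Let $\varepsilon=0$, so that $y_s=y_t$ and $a_s=a_t$, and impose Assumption~\ref{contest}. The next lemma locates contested consumers near the bottom of each segment. In it, ``almost every segment'' is read successively in $d$, $t$ and $\xi$. By Fubini's theorem this is enough, since $\{\bar m=a_s\}$ is a measurable event.

\begin{lemma}\label{bottom}
For almost every segment $s$ and every $q>a_t$, at least one of the following holds.
\begin{enumerate}
\item[(a)] There are an atom $w_0<q$ of $y_t$ and a number $x>w_0$ with $S_t\cap(w_0,x]=\varnothing$. Given $s$ and $w=w_0$, the state is almost surely one particular contested state.
\item[(b)] With positive probability given $s$, the consumer is contested, $w<q$, and $\lambda(S_t\cap(w,w+h))>0$ for all $h>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $i$ and $d$, drop them from the measures, and take $b$ from Assumption~\ref{contest}. Let $\theta(w)$ be the probability that $f_i(d,w,\xi)$ is contested when $\xi$ is uniform. Then $\gamma=\theta\mu$ and $\kappa=(1-\theta)\mu$. The set $\{\theta=0\}\cap(0,b)$ is $\gamma$-null. By the assumption it is also $\kappa$-null, and so it is $\mu$-null.

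Let $Z$ be the union of all those sets $S_t\cap(0,q)$, with $0<t<\pi_i(d)$ and $q$ rational, that are $\lambda$-null. For fixed $q$ these sets are monotone in $t$, so countably many of them have the same union. Thus $Z$ is Borel and $\lambda(Z)=0$. By the assumption, $\kappa(Z\cap(0,b))=0$, so $\theta=1$ holds $\mu$-almost everywhere on $Z\cap(0,b)$.

Because $\mu=\int\nu_t\,dt$, almost every $t$ has the property that, $y_t$-almost everywhere,
\[
\theta>0\ \text{ on }(0,b),\qquad\theta=1\ \text{ on }Z\cap(0,b).
\]
Fix such a $t$. Since $y_t$ has countably many atoms, almost every $\xi$ makes $f_i(d,w,\xi)$ contested for all atoms $w\in Z\cap(0,b)$ at once. Fix such a $\xi$. As $a_t\le p_i^*(d)<b$, we may lower $q$ to a rational number in $(a_t,b)$.

Suppose first that $S_t\cap(0,q)$ is $\lambda$-null, so that it lies in $Z$. Pick $x\in(a_t,q)\setminus S_t$ and let $w_0=\max(S_t\cap(0,x])$. Then $\nu_t(\{w_0\})\ge1/w_0-1/x>0$, so $w_0$ is an atom in $Z\cap(0,b)$. When $w=w_0$ the state is $f_i(d,w_0,\xi)$, which is contested. This is (a).

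Suppose instead that $\lambda(S_t\cap(0,q))>0$. Let $G$ consist of the points of $S_t\cap(0,q)$ that are Lebesgue density points of $S_t$ and are not atoms of $y_t$. By the density theorem, $\lambda(G)>0$. Hence $\nu_t(G)\ge\int_Gx^{-2}dx>0$. For $w\in G$ the state is drawn with $\xi'$, which is not part of $s$. The probability, given $s$, that $w\in G$ and the consumer is contested is therefore $\int_G\theta\,dy_t>0$. This is (b).
\end{proof}

\begin{lemma}
Every equilibrium of $\psi_0$ satisfies \eqref{goal}.
\end{lemma}

\begin{proof}
Fix a segment $s$. The components of $z$ are now independent, so $r_i$ is independent of $z_i$ given $s$. By \eqref{br}, the favorite earns at least
\[
V=\sup_{m>0}\ m\,\PP(r_i\ge m\mid s)
\]
for almost every $z_i$. Lemma~\ref{top} and \eqref{er} give $V\le a_t$. I show that $\bar m>a_t$ would imply $V>a_t$.

Consider a contested state $\omega$ with $w<\bar m$. Let $j$ be the unique second-best firm, so that $g_j=w<g'$, where $g'=\min_{k\ne i,j}g_k$. Choose $m>0$ with $w+m<\min\{\bar m,g'\}$. At the markup $m$, firm $j$ sells whenever $m_i>w+m$. Since $z_j$ is independent of $z_i$, its conditional equilibrium profit is almost surely at least
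\[
\delta(\omega)=m\,\PP(m_i>w+m\mid s)>0.
\]
Profit cannot exceed the markup, so $m_j\ge\delta(\omega)$ almost surely. Also $w+\delta(\omega)<g'$. Therefore, for almost every such state,
\begin{equation}\label{push}
r_i\ge w+\delta(\omega)\quad\text{almost surely given }(s,\omega).
\end{equation}

Suppose that $\bar m>a_t$, and apply Lemma~\ref{bottom} with $q=\bar m$. In case (a), the state $\omega_0$ attached to $w_0$ has positive probability given $s$, so \eqref{push} applies to it. Put $m=\min\{w_0+\delta(\omega_0),x\}>w_0$. Consumers with $w=w_0$ have $r_i\ge m$ by \eqref{push}, and those with $w>w_0$ have $r_i\ge w>x\ge m$. By \eqref{er},
\[
V\ge m\,y_t([w_0,\infty))=\frac{m}{w_0}\,a_t>a_t.
\]
In case (b), Fubini's theorem and \eqref{push} give
\[
\int_{S_t}\PP(w<m<r_i\mid s)\,dm=\E\big[\lambda(S_t\cap(w,r_i))\mid s\big]>0.
\]
So $\PP(w<m<r_i\mid s)>0$ for some $m\in S_t$. For this $m$, \eqref{er} yields
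\[
V\ge m\,y_t([m,\infty))+m\,\PP(w<m<r_i\mid s)>a_t.
\]
Both cases contradict $V\le a_t$.
\end{proof}

This establishes (i), and with it Proposition~\ref{main}.
\end{proof}

The structures $\psi_\varepsilon$ are private, whereas Li's segmentation is \emph{public}, meaning that all firms see the same signal. The second result shows that giving up publicity is unavoidable. It concerns the market of Section~\ref{ex1}, where firms have no private data and all consumers are contested. There, Proposition~\ref{main} secures $CS^*=30.35$ in every equilibrium.

\begin{proposition}\label{public}
In the market of Table~\ref{tab}, every public segmentation that has an equilibrium has one with consumer surplus at most $CS^*-1/10$. Every public segmentation that has an equilibrium with consumer surplus $CS^*$ also has one with consumer surplus zero.
\end{proposition}

\begin{proof}
Let $x=(x_A,x_B,x_C)$ be the posterior in a segment, and put $\alpha=20x_A$ and $\beta=20x_C$. Against a free product 2, the prices $19$, $20$ and $380$ earn firm 1
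\[
R_1=19,\qquad R_2=20-\alpha,\qquad R_3=19\beta.
\]
Let $\bar R$ be their mean, and let $T$ be the expectation of $U$ in the segment. Both are affine in $x$, so across segments they average to $19$ and $49.35$. Call a segment \emph{balanced} if $\max_kR_k-\min_kR_k\le3/10$.

A balanced segment has $\alpha\in[0.7,1.3]$ and $\beta\in[0.98,1.02]$. These bounds imply
\[
22\beta>21,\qquad440\beta>169(\alpha+\beta),\qquad150\alpha>60(\alpha+\beta),\qquad7.5\alpha>1.
\]
The four inequalities rule out the four price cuts considered in Section~\ref{ex1}, which are the only candidates for a profitable deviation. So $(440,150)$ is an equilibrium of every balanced segment, with zero consumer surplus.

Take any equilibrium of the segmentation, and replace play in the balanced segments by this one. Because the signal is common, the result is again an equilibrium. I claim that its consumer surplus is at most $T-\bar R-1/10$ in almost every segment. In an unbalanced segment, \eqref{br} shows that firm 1 earns at least
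\[
\max_kR_k\ge\bar R+\tfrac13\big(\max_kR_k-\min_kR_k\big)>\bar R+\tfrac1{10}.
\]
In a balanced segment, consumer surplus is zero, while $T-\bar R\ge1$ because every type has $U\ge w_1+1$. Averaging over segments proves the first statement.

If some equilibrium attains $CS^*$, then firm 1 earns $19$ in it, so $\E\max_kR_k\le19=\E\bar R$. Hence $R_1=R_2=R_3$ in almost every segment. Almost all segments are then balanced, which proves the second statement.
\end{proof}

The last result shows that the error term in part (ii) cannot be removed in general. Its hypothesis holds, for example, with zero costs, $v_1$ uniform on $(1,2)$, and $v_2=v_3=1$.

\begin{proposition}\label{fail}
Suppose that data are constant and firm 1 is always the favorite. Suppose also that, for some $p$ maximizing $p\,\PP(w_1\ge p)$, the consumers with $w_1<p$ have positive mass and are all uncontested. Then every information structure that has an equilibrium with consumer surplus $CS^*$ also has one with strictly less.
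\end{proposition}

\begin{proof}
In the first equilibrium, firm 1 earns $\pi_1^*=\E[p\,\PP(w_1\ge p\mid s_1)]$. By \eqref{br}, it also earns at least $\E[\sup_m m\,\PP(w_1\ge m\mid s_1)]$. So $p$ attains this supremum after almost every signal.

Now let firm 1 always set the markup $p$, let its rivals price at cost, and let the consumer buy from firm 1 whenever $w_1\ge p$. Firm 1 is best responding. No rival can sell at a positive markup: a consumer with $w_1\ge p$ would prefer firm 1, and any other consumer, being uncontested, has a further option at least as good as that rival's product at cost. This is therefore an equilibrium. It is inefficient, so its consumer surplus is below $CS^*$.
\end{proof}

\section{Conclusion}

Under Assumption~\ref{contest}, a designer who cannot choose the equilibrium can do exactly as well for consumers as one who can. Without the assumption, she can come arbitrarily close, even if firms correlate their prices. In general she must inform firms unequally: the favorite learns a segment, and its rivals learn enough to undercut it consumer by consumer. Two questions remain open. One is a necessary and sufficient condition for the exact guarantee. The other is when that guarantee extends to all correlated equilibria, since Step Four relies on independent randomization.

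\end{document}
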